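# Exactly Propagating Statistics Are Extrinsic on Matrix Lie Groups Without Real Characters

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks which finite-dimensional summaries of a distribution on a Lie group can be updated exactly when the underlying random element $Y$ is multiplied by independent noise. The average $\mathbb E[U(Y)]$ of a matrix representation $U$, from which extrinsic means are computed, is one such summary. It is shown that every other one is a function of such an average, provided the group is a connected matrix group with no nonzero continuous homomorphism to $\mathbb R$. This condition is also necessary. It holds for compact groups, semisimple groups and rigid motion groups. The summary is only assumed weakly continuous on a convex neighborhood of the point mass at the identity, and the update rule is arbitrary. On noncompact groups, the topology may include an exponential moment, and the conclusion concerns distributions with all exponential moments. Two consequences are derived. First, a continuous mean which is multiplicative on such a neighborhood exists on a compact connected group exactly when it is a product of circles and copies of $SU(2)$. It exists on a semisimple matrix group exactly when this is a product of special linear groups over $\mathbb R$, $\mathbb C$ or $\mathbb H$. Second, on a compact simple group of dimension $d$, a continuous summary which composes exactly under products and identifies the covariance of Brownian distributions needs $d^2$ real parameters. The adjoint representation attains this bound.**

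***Index Terms*—Brownian distribution, convolution, extrinsic mean, Lie group, moment closure, noncommutative harmonic analysis, uncertainty propagation.**

## I. Introduction

This paper is concerned with the exact propagation of uncertainty through products in a Lie group $G$. In a vector space, the mean and covariance of a sum of independent variables are determined by those of the summands, whatever their distributions. On a group, there is one evident substitute. If $U$ is a finite-dimensional representation and $Z,Y$ are independent, then

$$\mathbb E[U(ZY)]=\mathbb E[U(Z)]\,\mathbb E[U(Y)]. \tag{1}$$

The matrix $\mathbb E[U(Y)]$ will be called an extrinsic moment. Said and Manton [1] used its polar decomposition to recover the location $g$ and covariance $C$ of a Brownian distribution $N_L(g,C)$ on a compact group. They observed that the usual product rule for these parameters breaks down, and that recovering $C$ may require an embedding into a larger matrix group. They asked for a construction of this embedding. These observations raise a more basic question: could a different definition of mean, covariance or any other summary obey an exact product rule, while avoiding matrix embeddings?

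Section III answers this question. Call a statistic recursive if its value for $ZY$ is determined by its value for $Y$ together with the entire distribution of $Z$. Proposition 1, the main result, concerns connected matrix groups with no nonzero continuous homomorphism to $\mathbb R$. It states that every continuous, finite-dimensional, recursive statistic is a function of one extrinsic moment. The statistic must be defined on a convex neighborhood of the point mass at the identity. For noncompact groups, the conclusion is restricted to distributions with all exponential moments. No differentiability is assumed, and nothing is assumed about the form of the update. On every other connected matrix group, the statement is false.

Section IV considers means with the property $m(ZY)=m(Z)m(Y)$, the analogue of additivity of expectation. For the same class of groups, Proposition 5 gives the general form of such a mean and an algebraic criterion for its existence. Proposition 6 lists the compact and the semisimple groups which have one.

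Section V returns to Brownian distributions, on a compact simple group of dimension $d$. By Proposition 7, the least dimension of a continuous statistic which composes under products and identifies $C$ is $d^2$. The adjoint representation achieves it, which answers the embedding question of [1] optimally for these groups. When $d>3$, this exceeds the $d(d+3)/2$ parameters of a mean and a covariance matrix. Section VI treats rigid motions, and Section VII gives two applications to polarized light.

In engineering, propagation of the group-theoretic mean and covariance is usually approximate. A second-order theory is given in [2]. Exact evolution equations are derived in [3], where they are closed by quadrature or by truncating moments. Proposition 1 restricts the form of any exact finite closure valid on a full neighborhood as above. It plays for convolution the part that the Pitman–Koopman–Darmois theorem [4] plays for repeated sampling.

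The closest earlier results concern homomorphisms of the convolution semigroup of the real line; see Ruzsa and Székely [5]. Mattner characterized the cumulants among continuous homomorphisms, with real values in [6] and with values in topological groups in [7]. Monotone homomorphisms are determined in [8], [9]. The characterization in [10] takes dependence on moments as a hypothesis. Here, dependence on moments is the conclusion, and the statistic need not be a homomorphism. On groups, axiomatic expectations were studied by Maksimov [11] and surveyed by Heyer [12]. The multiplicative means of the circle and of $SU(2)$ are elementary, and no novelty is claimed for them. The author is not aware of an earlier form of Proposition 1.

Three ideas in the proof have precedents. The passage from a semigroup congruence to a space of infinitesimal directions appears, in finite dimension, in Hofmann and Ruppert [13]. The Borsuk–Ulam theorem is used as in lower bounds for continuous encodings [14]. Densities with exponential tails are used to absorb signed perturbations, in the spirit of [5], [9].

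Four lemmas on Lie groups are collected in the appendix.

## II. Mathematical Background

Throughout, $G$ is a closed connected subgroup of some $GL(N,\mathbb R)$, with identity $e$, Lie algebra $\mathfrak g$ and dimension $d$. A *real character* is a nonzero continuous homomorphism $G\to\mathbb R$. Compact groups, semisimple groups and the rigid motion groups $SE(n)$, $n\ge2$, have none. Standard structure theory is taken from [15], [16].

### A. Distributions and Representations

Fix a left invariant Riemannian metric and put $w(x)=\exp\operatorname{dist}(e,x)$. Then $w(xy)\le w(x)w(y)$ and $w(x^{-1})=w(x)$. For large $b$, the function $w^{-b}$ is Haar integrable.

Measures are real, and their convolution is written as a product. The point mass at $x$ is $\delta_x$, and $\delta=\delta_e$. The *mass* of $v$ is $v(G)$, and $\exp(v)$ is the convolution exponential. The norms

$$\|v\|_b=\int w^b\,d|v|,\qquad b\ge0,$$

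are submultiplicative. A measure is *light-tailed* if all of them are finite. Light-tailed measures form an algebra $\mathcal M$, and those of mass zero form an ideal $\mathcal M_0$.

For $a\ge0$, let $\mathcal P_a$ be the set of distributions with $\|\mu\|_a<\infty$. It carries the weak topology defined by continuous test functions which are $O(w^a)$. Convolution is separately continuous in this topology. If $G$ is compact, every distribution is light-tailed and the topology is the usual weak one.

A representation $U$ is understood to be continuous and finite-dimensional, and real unless stated otherwise. Its norm is $O(w^b)$ for some $b$. Write $U(v)=\int U\,dv$, so that $U(vv')=U(v)U(v')$. Let $B$ be the associative algebra spanned by $U(G)$. If $U$ has a nonzero fixed vector, then $U(v)$ multiplies this vector by the mass of $v$. Mass is then well defined on $B$, and $B_0$, $B_1$ denote the elements of mass $0$ and $1$.

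### B. Recursive Statistics

A *statistic of dimension $k$* is a continuous map $T:\mathcal D\to\mathbb R^k$, where $\mathcal D$ is a convex open neighborhood of $\delta$ in some $\mathcal P_a$. The choice $\mathcal D=\mathcal P_a$ is allowed. The statistic is *recursive* if

$$T(\mu)=T(\mu')\quad\Longrightarrow\quad T(\nu\mu)=T(\nu\mu') \tag{2}$$

whenever $\mu,\mu',\nu,\nu\mu,\nu\mu'$ belong to $\mathcal D$. It is *composable* if (2) also holds with $\nu$ acting on the right. This is the case when $T(\mu\nu)$ is a function of $T(\mu)$ and $T(\nu)$.

The statistic is *extrinsic* if there is a representation $U$ such that

$$U(\mu)=U(\nu)\quad\Longrightarrow\quad T(\mu)=T(\nu) \tag{3}$$

for all light-tailed $\mu,\nu\in\mathcal D$. By (1), $\mu\mapsto U(\mu)$ is itself composable, for $a$ large.

### C. Densities and Band Limitation

Suppose $G$ has no real character. Then $G$ is unimodular, and functions are identified with measures by means of Haar measure. Let $\mathcal E_b$ be the Banach space of continuous functions with finite norm $|f|_b=\sup_x w(x)^b|f(x)|$. Submultiplicativity of $w$ gives

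$$|fv|_b\le|f|_b\|v\|_b,\qquad |vf|_b\le\|v\|_b|f|_b. \tag{4}$$

Let $C_c$ be the space of compactly supported continuous functions, with its inductive limit topology. All norms $|\cdot|_b$ and $\|\cdot\|_b$ are continuous on $C_c$. For a representation $U$, one has $U(C_c)=B$. The notation $\ker U$ will mean $\{c\in C_c:U(c)=0\}$.

By Lemma 1, there are a compact torus $K\subset G$ and elements $x_1=e,x_2,\dots,x_r$ such that

$$\mathfrak g=\operatorname{Ad}_{x_1}\mathfrak k+\dots+\operatorname{Ad}_{x_r}\mathfrak k. \tag{5}$$

Fix angular coordinates on $K$. Let $p_n$ and $\kappa_n$ be the Dirichlet and Fejér kernels of degree $n$ in each coordinate, regarded as measures on $G$. Put $q_n=\delta-p_n$. Then $q_n$ has mass zero, $\kappa_n$ is a distribution, $\kappa_n\to\delta$ weakly, and

$$p_np_l=p_{\min(n,l)},\qquad q_nq_l=q_{\max(n,l)},\qquad \kappa_np_n=\kappa_n. \tag{6}$$

A representation $U$ has finitely many weights on $K$, so $U(q_n)=0$ for large $n$.

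## III. Characterization of Recursive Statistics

*Proposition 1:* For a connected matrix Lie group $G$, the following are equivalent.

(i) $G$ has no real character.

(ii) Every recursive statistic on $G$ is extrinsic.

(iii) Every composable statistic on $G$ is extrinsic.

The substance is that (i) implies (ii). Section III-A shows that $T$ is constant along a space of convolution flows of finite codimension. Section III-B shows that this space contains the kernel of a representation. Section III-C converts invariance under convolution into invariance under addition. In these three subsections, (i) is assumed and $T:\mathcal D\to\mathbb R^k$ is a fixed recursive statistic, with $\mathcal D\subset\mathcal P_a$.

### A. Null Directions

Only exponents $b$ for which $w^{a-b}$ is integrable are considered. For these, put

$$\Omega_b=\{\mu\in\mathcal D\cap\mathcal E_b:\ \inf_x w(x)^b\mu(x)>0\}.$$

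This set is convex and open in the hyperplane of $\mathcal E_b$ consisting of elements of mass one. The restriction of $T$ to it is continuous for $|\cdot|_b$. By (4), a member of $\Omega_b$ stays in $\Omega_b$ after convolution with a *signed* measure of mass one close enough to $\delta$ in $\|\cdot\|_b$.

Call $v\in\mathcal M_0$ a *null direction* if, for every $b$ and every $\mu\in\Omega_b$, the function $t\mapsto T(\mu\exp(tv))$ is constant near $t=0$. It is then constant on every interval over which $\mu\exp(tv)$ remains in $\Omega_b$. Let $V$ be the set of null directions.

*Proposition 2:* $V$ is a linear subspace of $\mathcal M_0$ of codimension at most $k$. If $v_j\in V$ and $v_j\to v$ in every norm $\|\cdot\|_b$, then $v\in V$.

*Proof:* A criterion for membership in $V$ is needed first. Fix $b$. Call $Q\subset\Omega_b$ *inner* if it is bounded and lies at positive distance from the complement of $\Omega_b$ in the hyperplane. Consider a sequence $\gamma_j$ of measures of mass one with $\|\gamma_j-\delta\|_b\to0$. Call it *neutral* if, for each inner $Q$ and all large $j$,

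$$T(\nu\gamma_j)=T(\nu)\qquad\text{for all }\nu\in Q.$$

A small enlargement of an inner set is inner. By (4), the termwise product of two neutral sequences is therefore neutral. If $v_j\in V$ and $\|v_j\|_b\to0$, then $\exp(v_j)$ is neutral.

The criterion is that $v\in\mathcal M_0$ belongs to $V$ if, for each $b$, there is a neutral sequence with

$$\|\gamma_j-\delta-\epsilon_jv\|_b=o(\epsilon_j),\qquad 0<\epsilon_j\to0. \tag{7}$$

To see this, suppose the path $\mu\exp(sv)$, $0\le s\le t$, lies in $\Omega_b$. Being compact, it has an inner neighborhood $Q$. By (7), $\|\gamma_j^l-\exp(l\epsilon_jv)\|_b\to0$ uniformly for $0\le l\le t/\epsilon_j$. For large $j$, all these $\mu\gamma_j^l$ lie in $Q$, so $T(\mu\gamma_j^l)=T(\mu)$ by induction on $l$. Taking $l=\lfloor t/\epsilon_j\rfloor$ and passing to the limit gives $T(\mu\exp(tv))=T(\mu)$.

Clearly $V$ is stable under real scalars. The criterion, applied to $\exp(v/j)\exp(v'/j)$, gives stability under sums. Applied to $\exp(v_j/j)$, it gives the assertion on limits.

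It remains to show that $V$ meets every subspace of $\mathcal M_0$ of dimension $k+1$ nontrivially. Let $u_0,\dots,u_k$ be a basis of such a subspace, and put $\lambda=\sum_i|u_i|$. For $s$ on the unit sphere $S^k$, write $u(s)=\sum_is_iu_i$ and

$$\beta(\epsilon,s)=(1-\epsilon\lambda(G))\,\delta+\epsilon\,(\lambda+u(s)).$$

For small $\epsilon>0$, these are distributions in $\mathcal D$, depending continuously on $s$. The Borsuk–Ulam theorem gives a point $s$ with $T(\beta(\epsilon,s))=T(\beta(\epsilon,-s))$. Choose $\epsilon_j\to0$ so that the corresponding points $s_j$ converge to some $s\in S^k$. Put $\beta_j^\pm=\beta(\epsilon_j,\pm s_j)$.

Fix $b$. For large $j$, the measure $\beta_j^-$ is invertible by a Neumann series in $\|\cdot\|_b$, and

$$\gamma_j=(\beta_j^-)^{-1}\beta_j^+=\delta+2\epsilon_ju(s)+o(\epsilon_j).$$

Let $Q$ be inner. For large $j$ and all $\nu\in Q$, both $\nu'=\nu(\beta_j^-)^{-1}$ and $\nu\gamma_j$ lie in $\Omega_b$. Hence (2) gives

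$$T(\nu\gamma_j)=T(\nu'\beta_j^+)=T(\nu'\beta_j^-)=T(\nu).$$

Thus $\gamma_j$ is neutral, and the nonzero measure $u(s)$ belongs to $V$. ■

### B. High Frequencies

A subspace of finite codimension need not contain the kernel of any representation. The additional information comes from weak continuity of $T$.

*Proposition 3:* There are an integer $n_0$ and a representation $U$, with a nonzero fixed vector, such that $q_nC_c\subset V$ for $n\ge n_0$ and $\ker U\subset V$.

*Proof:* Let $\mathcal A$ be the space of $c\in C_c$ of mass zero such that $cp_n=c$ for some $n$, and hence for all larger $n$. By (6), the subspaces

$$(V\cap\mathcal A)+q_n\mathcal A$$

decrease with $n$. Their codimension in $\mathcal A$ is at most $k$. They are therefore constant from some $n_0$ onward.

Let $v\in q_{n_0}\mathcal A$. For every large $n$, one has $vp_n=v$ and

$$v=v_n+q_nc_n,\qquad v_n\in V,\quad c_n\in\mathcal A.$$

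Suppose $f\in\mathcal E_b$ satisfies $fp_n=f$. Then $fq_n=0$, so $fv=fv_n$. Moreover, $(fv)p_n=fv$. By induction, $fv^l=fv_n^l$ for all $l$, and so

$$f\exp(tv)=f\exp(tv_n),\qquad t\in\mathbb R. \tag{8}$$

Now let $\mu\in\Omega_b$ and $f_n=\mu\kappa_n$. Since $K$ is compact, $w(x)^bf_n(x)$ lies between two positive constants independent of $n$ and $x$. Also, $\|f_n-\mu\|_a\to0$. By (4), there is $t_0>0$ such that $f_n\exp(tv)\in\Omega_b$ for $|t|\le t_0$ and all large $n$. Since $v_n\in V$, identity (8) gives

$$T(f_n\exp(tv))=T(f_n),\qquad |t|\le t_0.$$

No bound on $v_n$ is needed here. Letting $n\to\infty$ shows that $v\in V$.

For $c\in C_c$, the functions $q_{n_0}c\kappa_n$ belong to $q_{n_0}\mathcal A$ and converge to $q_{n_0}c$ in every norm $\|\cdot\|_b$. Proposition 2 gives $q_{n_0}C_c\subset V$. By (6), the same holds for all larger indices.

This argument applies equally to each torus $x_iKx_i^{-1}$. After increasing $n_0$, it follows that $\delta_{x_i}q_{n_0}C_c\subset V$ for $1\le i\le r$. By Proposition 2, $V$ contains the closed linear span of these spaces in $C_c$. Lemma 2 supplies a representation $U$ whose kernel lies in this span. ■

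### C. From Convolution to Addition

To compare $\mu$ and $\nu$ with $U(\mu)=U(\nu)$, one would like to write $\nu=\mu\exp(v)$ with $v\in\ker U$. This is generally impossible, since $\mu$ is not invertible. The next proof replaces division by a small perturbation of $\mu$, followed by a large nilpotent flow.

*Proposition 4:* Let $U,n_0$ be as in Proposition 3, and let $n\ge n_0$ satisfy $U(q_n)=0$. For $b$ sufficiently large, (3) holds for all $\mu,\nu$ in

$$\Omega=\{f\in\Omega_b:\ fp_n=f\}.$$

*Proof:* Write $p=p_n$ and $q=q_n$. By Lemma 2, there is a representation $U_n$, with a nonzero fixed vector, such that

$$\ker U_n=\overline{\operatorname{span}}\,\{\delta_xqc:\ x\in G,\ c\in C_c\}. \tag{9}$$

In particular, $U_n(p)=I$. Let $B$ be the algebra spanned by $U_n(G)$, and choose a linear map $\sigma:B\to C_cp$ with $U_n(\sigma(A))=A$. Take $b$ so large that $w^{-b}\|U_n\|$ is integrable. The proof first establishes (3) with $U_n$ in place of $U$, and then descends to $U$.

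*Step 1.* Consider functions $\eta\in\mathcal E_b$ of mass zero with $\eta p=\eta$. Call $\eta$ *flat* if $T$ is constant on every segment in $\Omega$ parallel to $\eta$. The set $\Omega$ is convex and relatively open in the affine space with these directions, and $T$ is continuous on it. Hence flat functions form a closed linear subspace.

Let $h,c\in C_c$ and $v=qcp$. Then $v\in V$ by Proposition 3. Since $pq=0$, one has $v^2=0$, and $\mu v=0$ for every $\mu\in\Omega$. Consequently, for $\epsilon>0$,

$$(\mu+\epsilon hq)\exp(tv/\epsilon)=\mu+\epsilon hq+t\,hv. \tag{10}$$

Suppose the segment $\mu+t\,hv$, $0\le t\le t_1$, lies in $\Omega$. For small $\epsilon$, the path (10) lies in $\Omega_b$, so $T$ is constant along it. Letting $\epsilon\to0$ shows that $hv$ is flat.

Letting $h$ approximate $\delta_x$ shows that $\delta_xqcp$ is flat. By (9), every $\eta\in\ker U_n$ with $\eta p=\eta$ is flat.

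*Step 2.* Let $\mu,\nu\in\Omega$ satisfy $U_n(\mu)=U_n(\nu)$. Choose right $K$-invariant cutoffs $\chi_j\in C_c$ with $0\le\chi_j\le1$ and $\chi_j\to1$ pointwise. Put

$$\eta_j(x)=\chi_j(x)\,(\nu(x)-\mu(x)),\qquad \zeta_j=\sigma(U_n(\eta_j)).$$

Then $\eta_jp=\eta_j$, and $\eta_j-\zeta_j$ is flat by Step 1. By dominated convergence, $U_n(\eta_j)\to0$, so $|\zeta_j|_b\to0$.

The functions $\mu+\eta_j-\zeta_j$ have mass one and tend to $\nu$ in $\|\cdot\|_a$. Since $\mu+\eta_j\ge\min(\mu,\nu)$, they belong to $\Omega$ for large $j$. The value of $T$ on them is $T(\mu)$. Therefore $T(\nu)=T(\mu)$.

*Step 3.* By Step 2, $T=\widetilde T\circ U_n$ on $\Omega$, for a function $\widetilde T$ on $O=U_n(\Omega)$. The maps $A\mapsto\mu+\sigma(A)$, for small $A\in B_0$, show that $O$ is open in $B_1$ and that $\widetilde T$ is continuous. Also, $O$ is convex.

Since $U(q)=0$, (9) gives $\ker U_n\subset\ker U$. Thus $U=\tau\circ U_n$ for an algebra homomorphism $\tau$ defined on $B$. Its kernel $J$ is an ideal contained in $B_0$, and $\sigma(J)\subset\ker U\subset V$.

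Let $M=U_n(\mu)\in O$. For small $A\in J$, the path $\mu\exp(t\sigma(A))$, $0\le t\le1$, lies in $\Omega$. Hence

$$\widetilde T(M\exp A)=\widetilde T(M).$$

If $M$ is invertible, the points $M\exp A$ fill a neighborhood of $M$ in $M+J$. So $\widetilde T$ is locally constant along cosets of $J$ at every invertible point.

Suppose now that $M$ and $M+A$ lie in $O$, with $A\in J$. If $M$ is invertible, then $M+tA$ is invertible except for finitely many $t$. By continuity, $\widetilde T(M+A)=\widetilde T(M)$. A general $M$ is a limit of invertible matrices $(1-s)M+sI$, so the same equality holds. This proves (3) on $\Omega$. ■

### D. Proof of Proposition 1

Assume (i). Let $T$ be recursive and let $U$ be given by Proposition 3. Take light-tailed $\mu,\nu\in\mathcal D$ with $U(\mu)=U(\nu)$. For all large $n$, one has $\mu\kappa_n,\nu\kappa_n\in\mathcal D$, and Proposition 4 applies with some exponent $b$.

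Fix such $n$ and $b$. Choose probability densities $\rho_j\in\mathcal E_b$ with $\inf_x w(x)^b\rho_j(x)>0$ and $\rho_j\to\delta$ in $\mathcal P_a$. For instance, mix an approximate identity with a small multiple of $w^{-b}$. By (4), $\rho_j\mu\kappa_n$ and $\rho_j\nu\kappa_n$ belong to $\mathcal E_b$. They are bounded below by positive multiples of $w^{-b}$, because $w(xy^{-1})\le w(x)w(y)$. For large $j$, they therefore belong to $\Omega$. Their images under $U$ agree, so

$$T(\rho_j\mu\kappa_n)=T(\rho_j\nu\kappa_n).$$

Letting $j\to\infty$ and then $n\to\infty$ gives $T(\mu)=T(\nu)$. This proves (ii), which clearly implies (iii).

Finally, suppose $\chi$ is a real character. Consider the statistic, of the type studied in [8],

$$T(\mu)=\int_0^1\log\left(\int\exp(s\chi)\,d\mu\right)ds.$$

It is additive under convolution, and so composable. It is continuous on $\mathcal P_a$ for large $a$. Indeed, the integrands are convex in $s$, so their pointwise convergence on $[-1,2]$ implies uniform convergence on $[0,1]$.

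For a finitely supported distribution $\nu$,

$$\frac{d}{dt}\Big|_{t=0}T((1-t)\delta+t\nu)=\int\varphi(\chi)\,d\nu-1,\qquad \varphi(u)=\int_0^1\exp(su)\,ds.$$

If (3) held, $\varphi(\chi(x))$ would be an affine function of $U(x)$. The translates of $\varphi$ would then span a finite-dimensional space. Hence $\varphi$ would satisfy a linear differential equation with constant coefficients. This means $\int_0^1P(s)\exp(su)\,ds=0$ for all $u$ and some nonzero polynomial $P$, which is impossible. Thus (iii) implies (i). ■

## IV. Multiplicative Means

A *multiplicative mean* is a statistic $m:\mathcal D\to G$ such that

$$m(\delta_x)=x,\qquad m(\mu\nu)=m(\mu)m(\nu), \tag{11}$$

whenever the distributions involved belong to $\mathcal D$. The neighborhood $\mathcal D$ may be arbitrarily small. Below, an associative algebra is regarded as a Lie algebra under the commutator.

*Proposition 5:* Suppose $G$ has no real character. It has a multiplicative mean if and only if there are a representation $U$ and a Lie algebra homomorphism

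$$\pi:B=\operatorname{span}U(G)\to\mathfrak g\qquad\text{with}\qquad \pi\circ dU=\mathrm{id}. \tag{12}$$

Every multiplicative mean has the form

$$m(\mu)=\exp\big(\pi(\log U(\mu))\big) \tag{13}$$

for such a pair, at all light-tailed $\mu$ in a neighborhood of $\delta$ in some $\mathcal P_{a'}$.

*Proof:* Given (12), formula (13) satisfies (11) on a small neighborhood of $\delta$, by the Baker–Campbell–Hausdorff formula.

Conversely, a multiplicative mean $m$ is recursive. By Proposition 1, it satisfies (3) for some $U$, which may be taken with a nonzero fixed vector. Choose a light-tailed distribution $\rho$ with positive continuous density, such that $\rho$ and $\rho^2$ lie in $\mathcal D$. Put $R=U(\rho)$ and choose a linear section $\sigma:B\to C_c$ of $U$. For $M\in B_1$ near $R$,

$$\rho_M=\rho+\sigma(M-R)$$

is a light-tailed distribution in $\mathcal D$, with $U(\rho_M)=M$. For $\gamma\in B_1$ near $I$, define

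$$\psi(\gamma)=m(\rho)^{-1}m(\rho_{R\gamma}),\qquad \psi'(\gamma)=m(\rho_{\gamma R})\,m(\rho)^{-1}.$$

For $\gamma,\gamma'$ near $I$, the distributions $\rho_{R\gamma}\rho_{\gamma'R}$ and $\rho_{R\gamma\gamma'}\rho$ lie in $\mathcal D$ and have the same image under $U$. By (3) and (11),

$$\psi(\gamma)\psi'(\gamma')=\psi(\gamma\gamma').$$

Taking $\gamma=I$ gives $\psi'=\psi$. Thus $\psi$ is a continuous local homomorphism on the Lie group of invertible elements of $B_1$, whose Lie algebra is $B_0$. It is therefore smooth, and $\psi(\exp A)=\exp\pi(A)$ for a Lie algebra homomorphism $\pi:B_0\to\mathfrak g$. Extend $\pi$ to $B$ by $\pi(I)=0$.

Let $\mu$ be light-tailed and close to $\delta$ in $\mathcal P_{a'}$, with $a'$ large. Then $U(\mu)$ is close to $I$, and

$$m(\rho)m(\mu)=m(\rho\mu)=m(\rho_{RU(\mu)}).$$

This is (13). Taking $\mu=\delta_x$ gives (12). ■

Condition (12) has a simple consequence for involutions. Suppose $z^2=e$ and $z$ is not central. Then $\operatorname{Ad}_zX=-X$ for some nonzero $X\in\mathfrak g$. The matrices $U(z)$ and $dU(X)$ anticommute, so $[U(z),[U(z),dU(X)]]=4\,dU(X)$. Applying $\pi$ yields

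$$[H,[H,X]]=4X,\qquad H=\pi(U(z)). \tag{14}$$

Hence $\operatorname{ad}H$ has a nonzero real eigenvalue.

*Proposition 6:* Let $G$ be a connected matrix Lie group.

(i) If $G$ is compact, it has a multiplicative mean if and only if it is isomorphic to $U(1)^s\times SU(2)^l$ for some $s,l\ge0$.

(ii) If $G$ is semisimple, it has a multiplicative mean if and only if it is isomorphic to a product of groups $SL(n,\mathbb K)$, with $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$.

*Proof:* For (i), identify $U(1)$ and $SU(2)$ with the unit complex numbers and the unit quaternions. On each, $\mathbb E[Y]/|\mathbb E[Y]|$ is a multiplicative mean. On a product, apply this to each factor. Conversely, on a compact group every $\operatorname{ad}H$ has imaginary spectrum. By (14), the existence of a multiplicative mean forces all involutions to be central. Lemma 3 concludes.

For (ii), the defining representation of $SL(n,\mathbb K)$ satisfies (12), with $\pi$ the projection along the center of the matrix algebra. Products are treated as before.

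Conversely, assume (12). By complete reducibility, $B$ is a direct sum of matrix algebras $M(n_i,\mathbb K_i)$. As a Lie algebra, it is the sum of its center and the algebras $\mathfrak{sl}(n_i,\mathbb K_i)$, each of which is simple or zero. Since $\pi$ is onto a semisimple algebra, its kernel is the sum of the center and some of these ideals. Projecting $U$ onto the remaining summands gives a homomorphism

$$G\to G'=\prod_iSL(n_i,\mathbb K_i).$$

Its differential is bijective by (12), so it is a covering. Each factor of $G'$ is simply connected or has a simply connected complexification. Thus every representation of the Lie algebra integrates to $G'$. In particular, the faithful defining representation of $G$ factors through the covering, which must be an isomorphism. ■

For $SU(2)=SL(1,\mathbb H)$, the proof shows that $\pi$ factors through the quaternion summand of $B$. The normalized quaternion average is therefore the only multiplicative mean near $\delta$. It is the extrinsic mean of [1] for the defining representation. There is no multiplicative mean on $SU(n)$ or $SO(n)$ for $n\ge3$, or on $U(n)$ for $n\ge2$.

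## V. Propagation of $g$ and $C$

In this section, $G$ is compact and $\mathfrak g$ is simple. Let $X_1,\dots,X_d$ be orthonormal for an Ad-invariant scalar product. For a representation $U$ and a symmetric $d\times d$ matrix $D$, put

$$A_D=\frac12\sum_{i,j}D_{ij}\,dU(X_i)\,dU(X_j).$$

The Brownian distribution $N_L(g,C)$ is the time-one distribution of the left Brownian process with initial point $g$ and covariance $C$. It satisfies [1, (23)]

$$U(N_L(g,C))=U(g)\exp A_C. \tag{15}$$

Say that a statistic *identifies the covariance* if $C\mapsto T(N_L(e,C))$ is injective on the positive-definite matrices in some neighborhood of $0$.

*Proposition 7:* Let $G$ be compact and connected, with simple Lie algebra of dimension $d$. The least dimension of a composable statistic which identifies the covariance is $d^2$. It is attained by $\mathbb E[\operatorname{Ad}_Y]$. For every $Y\sim N_L(g,C)$, this matrix determines $C$, and determines $g$ up to the finite center.

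*Proof:* By (15), the polar decomposition of $\mathbb E[\operatorname{Ad}_Y]$ gives $\operatorname{Ad}_g$ and $A_C$. By Lemma 4, $A_C$ determines $C$. It remains to prove the lower bound. Let $T$ be composable of dimension $k$, and suppose it identifies the covariance. Let $V$ and $U$ be as in Section III.

*Step 1.* The space $V$ is a Lie ideal of $\mathcal M$. Indeed, let $v\in V$, let $\lambda$ be a distribution, and consider the distributions $\beta_j=\exp((\lambda-\delta)/j)$. For $\nu$ in an inner set and large $j$,

$$T(\nu\beta_j^{-1}\exp(v/j))=T(\nu\beta_j^{-1}).$$

Composability allows both arguments to be multiplied on the right by $\beta_j$. Thus $\beta_j^{-1}\exp(v/j)\beta_j$ is neutral, and so is

$$\beta_j^{-1}\exp(v/j)\,\beta_j\exp(-v/j)=\delta+j^{-2}[v,\lambda]+O(j^{-3}).$$

By (7), $[v,\lambda]\in V$.

It follows that $\overline V=U(V)$ is a Lie ideal of $B_0$, of codimension at most $k$. Write $B_0=\mathfrak z\oplus\bigoplus_i\mathfrak s_i$, where $\mathfrak z$ is the center and the $\mathfrak s_i=\mathfrak{sl}(n_i,\mathbb K_i)$ are the simple ideals. For some set of indices $F$,

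$$\overline V=(\overline V\cap\mathfrak z)\oplus\bigoplus_{i\notin F}\mathfrak s_i.$$

*Step 2.* If $D\ne0$, then $A_D\notin\overline V$. Suppose instead that $A_D=U(v)$ with $v\in V$. For small $\epsilon>0$, put $\mu_s=N_L(e,\epsilon I+sD)$. The distribution $\mu_0$ has a positive continuous density, so it belongs to $\Omega_b$. Since $A_I$ is central, (15) gives $U(\mu_s)=U(\mu_0\exp(sv))$. Therefore

$$T(\mu_s)=T(\mu_0\exp(sv))=T(\mu_0)$$

for small $s$, contrary to the hypothesis.

Taking $D=I$ shows that $\mathfrak z\not\subset\overline V$. Hence

$$k\ge1+\sum_{i\in F}\dim\mathfrak s_i. \tag{16}$$

The central component of $A_D$ is an Ad-invariant linear function of $D$. It vanishes for traceless $D$, because the average of such a matrix over $\operatorname{Ad}(G)$ is zero. So the components of $A_D$ indexed by $F$ determine every traceless $D$.

*Step 3.* Each $i\in F$ corresponds to a complex irreducible representation, up to duality. Let $\ell_i$ be its dimension. Then $\dim\mathfrak s_i$ equals $\ell_i^2-1$ if the representation is self-dual, and $2(\ell_i^2-1)$ otherwise. If some $\ell_i\ge d$, then (16) gives $k\ge d^2$. Assume that all $\ell_i<d$.

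Up to duality, the nontrivial irreducible representations of dimension less than $d$ are among the following [17], [18]:

- $\mathbb C^n$, $\Lambda^2\mathbb C^n$, $S^2\mathbb C^n$ ($n\ge3$) and $\Lambda^3\mathbb C^n$ ($6\le n\le8$), for $\mathfrak{sl}_n$;
- the vector representation of $\mathfrak{so}_n$ ($n\ge7$), and its spin or half-spin representations ($7\le n\le14$);
- the first two fundamental representations of $\mathfrak{sp}_{2n}$ ($n\ge2$), and the third one of $\mathfrak{sp}_6$;
- the representations of dimensions $7,26,27,56$ of $G_2,F_4,E_6,E_7$.

Let $\theta$ be the highest root and $E_\theta$ a root vector. The matrices $A_D$ are Hermitian, so the injectivity found in Step 2 extends to complex traceless symmetric tensors. One such tensor is $E_\theta\otimes E_\theta$. Thus $E_\theta^2$ acts nontrivially in some representation indexed by $F$, whose highest weight $\omega$ must satisfy $\langle\omega,\theta^\vee\rangle\ge2$. In the list, this number equals $1$ except for $S^2\mathbb C^n$. So $\mathfrak g=\mathfrak{su}(n)$ with $n\ge3$, and $F$ includes $S^2\mathbb C^n$.

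For $n=3$, (16) gives $k\ge71>64$. For $n\ge4$, the representations $S^2\mathbb C^n$ and $\mathbb C^n$ do not suffice. Indeed, the traceless symmetric matrices $D$ form a space of dimension

$$\frac{n^2(n^2-1)}2-1>\left(\frac{n^2(n+1)^2}{4}-1\right)+(n^2-1),$$

and the right-hand side counts the traceless Hermitian matrices in these two representations. Hence $F$ also includes $\Lambda^2\mathbb C^n$ or $\Lambda^3\mathbb C^n$.

The self-dual cases are $\Lambda^2\mathbb C^4$ and $\Lambda^3\mathbb C^6$. There, (16) gives $k\ge234>15^2$ and $k\ge1280>35^2$. In every other case, it gives $k\ge n^4+n^2-3>(n^2-1)^2$. ■

A mean in $G$ and a covariance matrix form, in a local chart, a statistic of dimension $d(d+3)/2$. This is less than $d^2$ when $d>3$. On these groups, no continuous definition of mean and covariance can both reproduce the Brownian parameters and compose exactly near $\delta$. For $SU(3)$, the two counts are $44$ and $64$.

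## VI. Example: Rigid Motions

Consider $SE(n)=SO(n)\ltimes\mathbb R^n$ and its double cover $\operatorname{Spin}(n)\ltimes\mathbb R^n$, for $n\ge2$. Neither has a real character. In their common Lie algebra, every $\operatorname{ad}H$ is block triangular with skew-symmetric diagonal blocks, and so has imaginary spectrum. By (14), a noncentral involution rules out a multiplicative mean.

A half-turn in a coordinate plane is such an involution in $SE(n)$. For $n\ge4$, the Clifford product of four orthonormal vectors is such an involution in the double cover.

For $n=3$, the double cover is the group of unit dual quaternions. It spans $B=\mathbb H[\varepsilon]$, where $\varepsilon^2=0$. This algebra is the direct sum of its center $\mathbb R[\varepsilon]$ and of $\mathfrak g$, so (12) holds. For $n=2$, the double cover spans the subalgebra with basis $1,\mathbf k,\varepsilon\mathbf i,\varepsilon\mathbf j$. This is $\mathbb R\oplus\mathfrak g$, and (12) holds again.

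Thus $SE(n)$ has no multiplicative mean for $n\ge2$, and its double cover has one exactly for $n=2,3$. In these two cases, (13) is the normalized dual quaternion average, known in computer graphics from [19].

## VII. Application: Polarized Light in an Inhomogeneous Fiber

A state of polarization is a point of the sphere $SO(3)/SO(2)$. Each section of a lossless fiber applies an independent random rotation to it. Mueller calculus propagates the first moments of the state, and [20] extends this to higher moments. The next proposition shows that every exact, continuous, finite-dimensional description is a function of finitely many such moments.

Let $H\subset G$ be a compact subgroup. Identify distributions on $G/H$ with right $H$-invariant distributions on $G$.

*Proposition 8:* Suppose $G$ has no real character. Let $S$ be a continuous $\mathbb R^k$-valued map on the right $H$-invariant members of $\mathcal P_a$, satisfying (2) for every $\nu\in\mathcal P_a$. Then there is a continuous equivariant map $f$ from $G/H$ to a representation space, such that $\int f\,d\mu$ determines $S(\mu)$ for light-tailed $\mu$.

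*Proof:* Let $\omega_H$ be the Haar distribution of $H$. The statistic $T(\mu)=S(\mu\omega_H)$ is recursive on $\mathcal P_a$. Take $U$ from Proposition 1 and put $f(xH)=U(x)U(\omega_H)$. For right $H$-invariant $\mu$, one has $U(\mu)=\int f\,d\mu$ and $T(\mu)=S(\mu)$. ■

On the sphere, the components of $f$ are finite sums of spherical harmonics, and so are polynomials in the Stokes parameters.

A second question concerns the recovery of $g$ from the distribution of $gZ$, when the noise $Z$ is unknown. By [1, Proposition 9], this is possible if $Z$ is the marginal of an inverse invariant Lévy process. That models a homogeneous medium. Call $Z$ *layered* if it is a finite product of independent marginals of Lévy processes, each starting at $e$ and having inverse invariant marginals. Jumps are allowed.

*Proposition 9:* Let $G$ be compact and connected. The distribution of $gZ$, with $Z$ an unknown layered noise, always determines $g$ if and only if $G$ is isomorphic to $U(1)^s\times SU(2)^l$.

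*Proof:* In a factor $U(1)$ or $SU(2)$, the complex or quaternion average of an inverse invariant variable is real. Along a Lévy process, this average is continuous and multiplicative in time, so it is positive. The average of $gZ$ is therefore a positive multiple of $g$ in each factor.

Any other $G$ has a noncentral involution $z$, by Lemma 3. Choose $X\ne0$ with $\operatorname{Ad}_zX=-X$. Conjugation by $z$ inverts the torus $\overline{\exp\mathbb RX}$. Let $g$ be an element of order three in this torus. Then $z$ and $g$ generate a symmetric group $\Gamma$ on three letters.

The measure algebra of $\Gamma$ is $\mathbb R\oplus\mathbb R\oplus M(2,\mathbb R)$, and inversion acts on it by transposition. Here $\delta_g=(1,1,R)$ with $R$ a rotation. Exponentials of traceless symmetric matrices generate $SL(2,\mathbb R)$; compare [21]. Hence

$$\delta_g=\exp(v_1)\cdots\exp(v_n)$$

for some inverse invariant measures $v_i$ on $\Gamma$ of mass zero. Let $u$ be uniform on $\Gamma$, and choose $t$ so that all $v_i+tu$ are nonnegative. Since $u$ is central in this algebra,

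$$\delta_g\exp\big(nt(u-\delta)\big)=\prod_{i=1}^n\exp\big(v_i+t(u-\delta)\big).$$

All exponentials in this identity are inverse invariant compound Poisson distributions. So the locations $g$ and $e$ produce the same observation. ■

For layered noise, a fixed input transformation is thus identifiable from the distribution of the Jones matrix in $SU(2)$. It need not be identifiable from that of the corresponding rotation in $SO(3)$.

## VIII. Conclusion

On a connected matrix Lie group without real characters, every continuous finite-dimensional recursive statistic is, on light-tailed distributions, a function of an extrinsic moment. This reduced the existence of a multiplicative mean to an algebraic condition, which was resolved for compact, semisimple and rigid motion groups. It also gave the exact number of parameters needed to carry a Brownian covariance through products in a compact simple group.

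The results concern statistics defined on a full neighborhood of $\delta$, which includes distributions placing a little mass far from $e$. They do not apply to rules valid only within a parametric family, or only for distributions of small support. For example, distributions of small support in $SO(3)$ lift to $SU(2)$ and inherit its multiplicative mean. Two problems are left open. The first is to describe the recursive statistics on groups which have real characters, such as nilpotent groups. The second is to bound the unavoidable error of approximate propagation with a given number of parameters.

## Appendix

Lemmas 1 and 2 were used in Sections II and III. Lemma 3 was used for Propositions 6 and 9, and Lemma 4 for Proposition 7.

*Lemma 1:* If $G$ has no real character, there is a compact torus $K\subset G$ satisfying (5).

*Proof:* Let $K$ be a maximal torus of a maximal compact subgroup. Every circle subgroup of $G$ is conjugate into $K$, and $\pi_1(K)\to\pi_1(G)$ is onto. Let $\mathfrak i$ be the ideal spanned by all $\operatorname{Ad}_x\mathfrak k$.

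Consider a simple ideal of a Levi subalgebra. Its analytic subgroup is linear, so it has finite center and contains a circle. The simple ideal therefore meets $\mathfrak i$, and is contained in it. It follows that $\mathfrak g/\mathfrak i$ is solvable.

If $\mathfrak i\ne\mathfrak g$, there is a nonzero Lie algebra homomorphism $\mathfrak g\to\mathbb R$ vanishing on $\mathfrak k$. It defines a closed left invariant one-form. Its periods vanish, since every loop is homotopic to a loop in $K$. Integrating it gives a real character, a contradiction. So $\mathfrak i=\mathfrak g$, and finitely many conjugates suffice. ■

*Lemma 2:* In the setting of Section II-C, let $\{x_1,\dots,x_r\}\subset\Sigma\subset G$ and $n\ge0$. Let $\mathcal I$ be the closed linear span in $C_c$ of the functions $\delta_xq_nc$, with $x\in\Sigma$ and $c\in C_c$. There is a representation $U$, with a nonzero fixed vector, such that $\ker U\subset\mathcal I$. Equality holds if $\Sigma=G$.

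*Proof:* Let $\mathcal F$ be the space of Radon measures annihilating $\mathcal I$. It contains the constant functions. It is stable under right translation and right mollification, so its smooth elements are weakly dense in it.

Let $\phi\in\mathcal F$ be smooth. Letting $c$ approach a point mass gives $\int\phi(x_ihy)\,dq_n(h)=0$ for every $y\in G$. Hence, for every $y$, the function $h\mapsto\phi(x_ihx_i^{-1}y)$ is a trigonometric polynomial on $K$, of degree at most $n$ in each coordinate.

By (5), a basis $Y_1,\dots,Y_d$ of $\mathfrak g$ can be chosen from the spaces $\operatorname{Ad}_{x_i}\mathfrak k$. Let $Y_j^R$ be the corresponding right invariant vector fields. There are monic polynomials $P_j$, independent of $\phi$, with $P_j(Y_j^R)\phi=0$.

These operators generate a left ideal in the algebra of right invariant differential operators. Its associated graded ideal contains a power of each $Y_j$. By the Poincaré–Birkhoff–Witt theorem, it has finite codimension. Let $D_1=1,D_2,\dots,D_l$ span a complement. Along every smooth curve, the vector $(D_1\phi,\dots,D_l\phi)$ satisfies a linear differential equation independent of $\phi$. Since $G$ is connected, its value at $e$ determines $\phi$.

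The smooth elements of $\mathcal F$ thus form a finite-dimensional space, which by density is all of $\mathcal F$. Let $U$ be right translation on $\mathcal F$. It fixes the constants, and

$$(U(c)\phi)(x)=\int\phi(xy)c(y)\,dy=\langle\phi,\delta_xc\rangle.$$

If $U(c)=0$, then $c$ is annihilated by $\mathcal F$, so $c\in\mathcal I$ by the Hahn–Banach theorem. If $\Sigma=G$, then $\mathcal I$ is stable under left translation, and the same formula gives the converse. ■

*Lemma 3:* If all involutions of a compact connected Lie group are central, the group is isomorphic to $U(1)^s\times SU(2)^l$.

*Proof:* Let $\Lambda$ be the character lattice of a maximal torus. Every root is trivial on the elements of order two of this torus, and so belongs to $2\Lambda$. All Cartan integers are therefore even. For nonproportional roots, the product of the two Cartan integers lies between $0$ and $3$, so both vanish.

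The positive roots $\alpha_1,\dots,\alpha_l$ are thus mutually orthogonal. The characters $\alpha_i/2$ are dual to the coroots $\alpha_i^\vee$, which gives

$$\Lambda=\Big(\bigoplus_i\mathbb Z\,\tfrac{\alpha_i}{2}\Big)\oplus\Big(\bigcap_i\ker\alpha_i^\vee\Big).$$

This is the root datum of $SU(2)^l\times U(1)^s$. ■

The last lemma also follows from the known Casimir eigenvalues on $S^2\mathfrak g$; see [22]. A direct proof is included.

*Lemma 4:* For a compact simple Lie algebra and $U=\operatorname{Ad}$, the map $D\mapsto A_D$ is injective on symmetric matrices.

*Proof:* Normalize the scalar product so that $|\theta|^2=2$. Let $\varrho$ be the half-sum of positive roots. The Casimir eigenvalue at highest weight $\omega$ is $c_\omega=\langle\omega,\omega+2\varrho\rangle$. Put $J_i=\operatorname{ad}X_i$. Total antisymmetry of the structure constants gives $2A_D=\sum_iJ_iDJ_i$. The Casimir operator on symmetric matrices is therefore

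$$-\sum_i[J_i,[J_i,D]]=2c_\theta D+4A_D.$$

It suffices to show that $c_\omega\ne2c_\theta$ for each highest weight $\omega$ of $S^2\mathfrak g_{\mathbb C}$. Such a weight has the form $\theta+\beta$, with $\beta$ a root or zero, and

$$c_{\theta+\beta}-2c_\theta=|\beta|^2-2+2\langle\theta,\beta\rangle-2\langle\varrho,\theta-\beta\rangle.$$

This equals $4$ if $\beta=\theta$, and is negative if $\langle\theta,\beta\rangle\le0$.

In the remaining case, $\langle\theta,\beta\rangle=1$, and $\alpha=\theta-\beta$ is a positive root with $|\alpha|=|\beta|$. The expression becomes $|\alpha|^2(1-\langle\varrho,\alpha^\vee\rangle)$, which vanishes only if $\alpha$ is simple. The weight space of $2\theta-\alpha$ in $S^2\mathfrak g_{\mathbb C}$ is then spanned by $E_\theta E_{\theta-\alpha}$. The root vector $E_\alpha$ sends it to a nonzero multiple of $E_\theta^2$. So $2\theta-\alpha$ is not a highest weight. ■
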